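# Centering a Kronecker Sum Model Costs Two Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-axis graphical models learn one graph on the rows of a data matrix and another on its columns. When the matrix has unknown row and column means, inference that does not depend on those means can use only the doubly centered matrix. Under a Kronecker product covariance, centering a $d_1\times d_2$ matrix destroys $d_1+d_2$ real parameters.

We show that under a Kronecker sum precision it generically destroys two signs and nothing else. We find all precision matrices with a given centered distribution whenever each factor has at least six distinct eigenvalues, and we show that five are not enough. With three or more axes of length at least three, nothing is lost. Two convex programs recover the part of each factor that centering appears to erase, up to sign, at dimension-free rates. For the row sums of a factor the rate is minimax optimal, and it slows to a fourth root near regular graphs. Finally, the lost signs are those of the dependency-aware correction to the mean. Without an assumption that fixes them, no equivariant estimator improves on plain centering.

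## Introduction

Many datasets have dependencies along every axis. In a cells-by-genes matrix, genes regulate each other and cells interact. The Kronecker sum model (Kalaitzis et al. 2013; Greenewald, Zhou, and Hero 2019) describes both through the precision matrix

$$\Omega=A\oplus B=A\otimes I+I\otimes B .$$

The off-diagonal entries of $A$ and $B$ encode the two conditional dependency graphs.

Andrew, Westhead, and Cutillo (2024) showed that ignoring the mean can ruin estimates of these graphs. They proposed the noncentral model

$$X=\omega+Z,\qquad \omega=\mu_1\mathbf 1^T+\mathbf 1\mu_2^T,\qquad \mathrm{vec}[Z]\sim\mathcal N(0,\Omega^{-1}).$$

Allen and Tibshirani (2010) had used the same additive mean with a Kronecker product covariance, estimating it by row and column averages. Andrew et al. argue that such averages are distorted by dependence, and they alternate between estimating $\Omega$ and fitting an $\Omega$-weighted mean.

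Their estimate of $\Omega$ is unchanged when an additive matrix is added to $X$. It is therefore a function of the doubly centered matrix $Y$, which is $X$ minus its least squares additive fit. The same is true of every method with this invariance, an observation that underlies restricted maximum likelihood (Patterson and Thompson 1971). How much does $Y$ know about $\Omega$?

One would expect a substantial loss. Centering removes the constant direction from each axis, so it seems to hide $A\mathbf 1$ and $B\mathbf 1$. These vectors record the weighted degrees of the graphs, and they are what makes a weighted mean differ from a plain one. If the columns are independent and identically distributed, $d_1$ parameters are indeed lost. For a Kronecker product, $d_1+d_2$ are lost.

Earlier work handles this loss through further assumptions. Cao, Lin, and Li (2019) use sparsity to obtain approximate identifiability from compositional data. Hornstein et al. (2019) bound the effect of centering in sparse Kronecker product models and then use generalized least squares. Shi and Mishne (2024) study Laplacian factors, for which $A\mathbf 1$ and $B\mathbf 1$ are known to vanish. Andrew, Westhead, and Cutillo (2026) remove multiplicative row and column effects and note the resulting loss of scale. To our knowledge, the information lost by centering a Kronecker sum has not been determined.

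### Our Contributions

**Problem 1.** *Can $A\mathbf 1$ and $B\mathbf 1$ be learned from centered data without sparsity?*

They can, up to the ambiguities described below. Suppose we have $n$ matrices of side about $d\ge n$, each with its own additive mean. The nonconstant part of $A\mathbf 1/\sqrt{d_1}$ has minimax rate $n^{-1/4}$, up to sign. If this part is bounded away from zero, all of $A$ is estimated in operator norm at rate $n^{-1/2}$, up to the same sign. Knowing the means would not improve that rate (Theorem 1).

**Problem 2.** *Exactly which Kronecker sums have the same centered distribution?*

This is our main question. Reflecting either factor in the constant direction leaves the centered distribution unchanged. If each factor has at least six distinct eigenvalues, there is only one other ambiguity: when $\mathbf 1$ is an eigenvector of a factor, its eigenvalue is lost (Theorem 2). No genericity assumption is needed, and the number six is sharp. For tensors there is no ambiguity (Theorem 3).

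**Problem 3.** *Can the learned dependencies improve the estimate of the mean?*

They cannot do so by themselves. The centered distribution determines the optimal corrections to the row effects and to the column effects, but each only up to sign (Corollary 1). Sparsity determines the signs (Corollary 2).

### Notation

Let $\mathbb K_{\mathbf v}$ be the space of additive means. A *contrast* is a vector orthogonal to $\mathbf 1$, and $\Pi$ is the projection onto contrasts, so that $Y=\Pi X\Pi$. We write $e$ for the unit constant vector of either axis. A scalar added to a matrix stands for a multiple of $I$. Unmarked norms are Euclidean or operator norms. All factors are symmetric, and all precision matrices are positive definite.

In orthonormal bases beginning with $e$, write

$$A=\begin{bmatrix}\alpha&a^T\\ a&A_0\end{bmatrix},\qquad B=\begin{bmatrix}\beta&b^T\\ b&B_0\end{bmatrix}.$$

In these bases, centering deletes the first row and column of $X$. We call $A$ *regular* if $a=0$, that is, if its row sums are equal.

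Let $J=I-2ee^T$. The *mirror* of $A$ is $JAJ$, which replaces $a$ by $-a$. The four *mirror images* of $\Omega$ come from mirroring neither, one or both factors. As usual, the *shift* $(A,B)\mapsto(A+\tau,B-\tau)$ leaves $\Omega$ unchanged.

## Estimation Method

In an eigenbasis of $B$, the columns of $Z$ are independent, and the column belonging to the eigenvalue $\mu$ has precision $A+\mu$. After centering, that column has covariance

$$R(\mu)=\Big(A_0+\mu-\frac{aa^T}{\alpha+\mu}\Big)^{-1}.$$

For a single value of $\mu$, the last term cannot be separated from $A_0$. Dependence among the columns supplies several values of $\mu$, and three of them separate the terms. This is the classical recovery of a transfer function by rational interpolation (Antoulas and Anderson 1986). The difficulty here is that $B$ is unknown and its own axis has also been centered.

We make the problem linear by clearing the denominator, as in Levy (1959). Put

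$$P_1=A_0+\alpha,\qquad P_0=\alpha A_0-aa^T,\qquad Q(\mu)=\mu^2+\mu P_1+P_0 .$$

Then $Q(\mu)R(\mu)=R(\mu)Q(\mu)=(\alpha+\mu)I$. Let $\nu$ be the empirical distribution of the eigenvalues of $B$, and define

$$m_j=\int\mu^j\,d\nu,\qquad M_j=\int\mu^jR(\mu)\,d\nu .$$

Integration gives

$$M_{j+2}+P_1M_{j+1}+P_0M_j-(\alpha m_j+m_{j+1})I=0. \tag{1}$$

These moments average over the whole column axis. They are therefore barely affected by centering that axis, and a rough estimate of $B$ suffices to compute them.

Fix $\kappa>1$. Let $\mathcal K$ be the convex set of pairs with $\mathrm{tr}\,B=0$ and $I\preceq A\oplus B\preceq\kappa I$. The trace condition only fixes the shift.

> **Algorithm 1: Recovering a factor from centered data**
>
> **Input:** doubly centered matrices $Y_1,\dots,Y_n$, split into two halves.
>
> 1. On the first half, maximize the zero-mean Gaussian likelihood over $\mathcal K$. Call the result $(A^\circ,B^\circ)$.
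> 2. For $0\le j\le6$, set $\hat m_j=\mathrm{tr}[(B^\circ)^j]/d_2$. Let $\hat M_j$ be the average of $Y_k(B^\circ)^jY_k^T/d_2$ over the second half, restricted to contrasts.
> 3. Substitute these into the left side of (1). Minimize its largest operator norm over $0\le j\le4$, among symmetric $P_0,P_1$ and scalars $\alpha$, all of norm at most $2\kappa^2$.
> 4. Set $\hat A_0=\hat P_1-\hat\alpha$. Choose $\hat a$ to minimize $\|\hat a\hat a^T-(\hat\alpha\hat A_0-\hat P_0)\|$.
>
> **Output:** $(\hat A_0,\pm\hat a,\hat\alpha)$.

Steps 1 and 3 are convex programs, and step 4 requires a leading eigenvector. Exchanging the axes gives an estimate of $B$, up to shift and mirror.

We need the spectrum of $B$ not to concentrate on two points:

$$(m_{i+j})_{0\le i,j\le2}\succeq\delta I. \tag{2}$$

**Theorem 1.** *Let $d\le d_1,d_2\le\kappa d$ and $2\le n\le d$. Let $X_1,\dots,X_n$ be independent, with arbitrary additive means and common precision $A\oplus B$, where $(A,B)\in\mathcal K$ satisfies (2). There are constants $C,c>0$, depending only on $\kappa$ and $\delta$, for which the following hold.*

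*(a) Algorithm 1 satisfies*

$$\mathbb E\|\hat A_0-A_0\|\le\frac C{\sqrt n},\qquad \mathbb E|\hat\alpha-\alpha|\le\frac{C}{\|a\|^2\sqrt n},$$

$$\mathbb E\min_\pm\|\hat a\pm a\|\le C\min\Big\{\frac1{n^{1/4}},\frac1{\|a\|\sqrt n}\Big\}.$$

*(b) Let $\delta$ be small enough and $d$ large enough in terms of $\kappa$, and let $0\le r\le(\kappa-1)/8$. Over the parameters above with $\|a\|\ge r$, every estimator of $\pm a$ has worst-case expected error at least*

$$c\min\Big\{\frac1{n^{1/4}},\frac1{r\sqrt n}\Big\}.$$

*Every estimator of $A_0$ has worst-case expected error at least $c/\sqrt n$, even if the means are known.*

The proof is in the appendix. This answers Problem 1.

## Global Identifiability

Algorithm 1 treats the centering of the second axis as a small perturbation. An exact answer must account for both centerings together.

**Theorem 2.** *Suppose $A$ and $B$ each have at least six distinct eigenvalues. Let $A'\oplus B'$ be any precision matrix with the same axis lengths. It has the same centered distribution as $A\oplus B$ if and only if, after a shift,*

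$$A'\in\begin{cases}\{A,\ JAJ\}&\text{if $A$ is not regular},\\ \{A+t\mathbf 1\mathbf 1^T:t\in\mathbb R\}&\text{if $A$ is regular},\end{cases}$$

*and the same relation holds between $B'$ and $B$. The statement is false with five in place of six.*

Thus, for $d_1,d_2\ge6$, almost every centered distribution in the model comes from exactly four precision matrices.

We outline the argument here and give it in full in the appendix. Put

$$G=(B_0+\alpha)^{-1},\qquad H=(A_0+\beta)^{-1},$$

$$w=a\otimes Gb+Ha\otimes b,\qquad \sigma=\alpha+\beta-a^THa-b^TGb>0 .$$

The precision matrix of the centered data is

$$\Theta=A_0\oplus B_0-aa^T\otimes G-H\otimes bb^T-\frac{ww^T}{\sigma}. \tag{3}$$

Testing two copies of (3) on product vectors shows that $a$ and $a'$ are collinear, as are $b$ and $b'$. The remaining difference between $A$ and $A'$ is described by one scalar rational function whose numerator has degree at most two. If $e$ lies in a $B$-invariant subspace of dimension at most three, the other eigenvalues of $B$ provide three zeros of this function. Otherwise we use the interaction term $ww^T/\sigma$.

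For tensors, centering means projecting onto the orthogonal complement of the additive means, which are sums of arrays that each vary along one axis.

**Theorem 3.** *With $K\ge3$ axes, each of length at least three, the centered distribution determines $\Omega=\bigoplus_\ell\Psi_\ell$.*

Theorems 2 and 3 answer Problem 2.

## Results

We now draw the consequences for the mean. Let $\hat\omega_0=X-Y$ be the plain additive fit. Let $\hat\omega_\Omega$ be the generalized least squares fit, which is the mean update of Andrew, Westhead, and Cutillo (2024).

An estimator with values in $\mathbb K_{\mathbf v}$ is *equivariant* if $\hat\omega(X+W)=\hat\omega(X)+W$ for all $W\in\mathbb K_{\mathbf v}$. Its risk is $\mathcal R_\Omega(\hat\omega)=\mathbb E\|\hat\omega-\omega\|_F^2$.

**Corollary 1.** *(a) Under the hypothesis of Theorem 2, the centered distribution determines the correction $\hat\omega_\Omega-\hat\omega_0$, as a function of $Y$, up to two signs. One multiplies its centered row effects and the other its centered column effects. Their product multiplies its grand mean.*

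*(b) For every $\Omega$ and every equivariant $\hat\omega$, averaging over the four mirror images $\Omega'$ gives*

$$\frac14\sum_{\Omega'}\mathcal R_{\Omega'}(\hat\omega)=\mathcal R_\Omega(\hat\omega_0)+\mathbb E_\Omega\|\hat\omega-\hat\omega_0\|_F^2 .$$

Plain centering is therefore minimax among equivariant estimators on every class of precision matrices closed under mirroring. Any gain at one mirror image is outweighed by losses at the others.

The same symmetry constrains the alternating algorithm of Andrew et al. on matrices. Suppose its precision solver returns a positive definite matrix and respects orthogonal changes of basis on each axis. The solver's first input is $Y$, which both reflections fix, so its output has $a=b=0$. Such an $\Omega$ preserves $\mathbb K_{\mathbf v}$, so generalized and ordinary least squares agree (Kruskal 1968). The algorithm then never leaves plain centering. Any departure must come from a step that depends on the basis, such as an entrywise penalty or threshold.

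Sparsity does contain the missing information.

**Corollary 2.** *In Theorem 2, suppose the centered distributions agree and the graphs of all four factors have maximum degree less than $(d_\ell-2)/4$ on their axis $\ell$. Then $A\oplus B=A'\oplus B'$.*

## Conclusion

In a Kronecker sum model, dependence along each axis restores what centering removes from the other. For non-regular factors with at least six distinct eigenvalues, the loss is exactly two bits. Those bits are needed to improve on the plain estimate of the mean, so sparsity has a role in the noncentral model beyond reducing variance.

Our rates cover comparable axis lengths and $n\le d$, and we have not shown that the bound for $\alpha$ is optimal. We have also not classified the ambiguities of factors with five or fewer distinct eigenvalues, or evaluated Algorithm 1 on data.

## Appendix: Deferred Proofs

### Derivation of the Centered Precision

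In our bases, $Z$ splits into four blocks: the retained block, the first row without its corner, the first column without its corner, and the corner. The corresponding diagonal blocks of $\Omega$ are $A_0\oplus B_0$, $B_0+\alpha$, $A_0+\beta$ and $\alpha+\beta$.

The retained block is coupled to the row by $a\otimes I$ and to the column by $I\otimes b$. The corner is coupled to the row by $b$ and to the column by $a$. All other couplings vanish.

Eliminating the row and the column leaves the positive definite Schur complement

$$\begin{bmatrix}A_0\oplus B_0-aa^T\otimes G-H\otimes bb^T&-w\\-w^T&\sigma\end{bmatrix}.$$

Eliminating the corner gives (3).

For comparison, the precision $A\otimes B$ becomes $(A_0-aa^T/\alpha)\otimes(B_0-bb^T/\beta)$. Changes in $a,\alpha,b,\beta$ can then be absorbed into $A_0$ and $B_0$. This is the loss of $d_1+d_2$ parameters mentioned in the introduction.

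### Proof of Global Identifiability

We prove the equivalence in Theorem 2. Changing the sign of $a$ or $b$ changes only the sign of $w$, so it preserves (3). If $a=0$, then $w=0$ and (3) does not involve $\alpha$. The same holds for $b$ and $\beta$. This proves sufficiency.

For necessity, use primes for the quantities belonging to $(A',B')$. Set $E=A_0-A_0'$ and $F=B_0-B_0'$. The equality $\Theta=\Theta'$ reads

$$\begin{aligned}E\otimes I+I\otimes F={}&aa^T\otimes G+H\otimes bb^T+ww^T/\sigma\\&-a'a'^T\otimes G'-H'\otimes b'b'^T-w'w'^T/\sigma'.\end{aligned}\tag{4}$$

Vectors and orthogonal complements below are taken within the contrast spaces, which have dimension at least five.

Let $U=\mathrm{span}(a,a')$ and $V=\mathrm{span}(b,b')$. For $x\perp U$ and $y\perp V$, equation (4) gives

$$Ex\otimes y+x\otimes Fy=0 .$$

Hence $E=\tau$ on $U^\perp$ and $F=-\tau$ on $V^\perp$ for a single scalar $\tau$. After shifting $(A',B')$, we may assume $\tau=0$.

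**Step 1: $U$ and $V$ have dimension at most one.**

Suppose $a$ and $a'$ are independent. Choose $x$ with $a^Tx=1$ and $a'^Tx=0$. For any $y$ orthogonal to $b$, $b'$ and $Gb$, applying (4) to $x\otimes y$ gives

$$Ex\otimes y=a\otimes Gy .$$

So $G$, and hence $B_0$, acts as a scalar on all such $y$. Since $y\perp b$, so does $B$. These vectors form a subspace of codimension at most four in $\mathbb R^{d_2}$. Then $B$ has at most five distinct eigenvalues, a contradiction. The argument for $V$ is symmetric.

There are therefore unit contrasts $u,v$ with

$$a=su,\quad a'=s'u,\quad E=\varepsilon uu^T,\qquad b=tv,\quad b'=t'v,\quad F=\varphi vv^T .$$

If $U=0$, then $E=0$ and we choose $u$ to be an eigenvector of $A_0$. If $V=0$, we likewise choose $v$ to be an eigenvector of $B_0$. Define

$$D_A(z)=\varepsilon-\frac{s^2}{\alpha+z}+\frac{s'^2}{\alpha'+z},\qquad D_B(z)=\varphi-\frac{t^2}{\beta+z}+\frac{t'^2}{\beta'+z}.$$

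We have $D_A\equiv0$ exactly when $\varepsilon=0$, $s^2=s'^2$, and either $s=0$ or $\alpha=\alpha'$. This is the conclusion required for $A'$. By symmetry, it suffices to prove $D_A\equiv0$. Three distinct zeros force this, because the numerator of $D_A$ has degree at most two.

Let $B_1$ be the compression of $B_0$ to $v^\perp$, and let $q_B$ be the projection of $B_0v$ onto $v^\perp$. Since $F=\varphi vv^T$, the matrix $B_0'$ gives the same $B_1$ and $q_B$. Define $A_1$ and $q_A$ in the same way from $A_0$ and $u$.

**Step 2: $D_A\equiv0$ in each of the following cases.**

1. $q_B$ is zero or an eigenvector of $B_1$.
2. $ss'=0$.
3. $\alpha=\alpha'$.

Compressing (4) to $u\otimes v^\perp$ gives

$$\varepsilon I=s^2L-s'^2L', \tag{5}$$

where $L$ is the compression to $v^\perp$ of the positive definite matrix

$$G+\frac{Gbb^TG}{\sigma}=\Big(B_0+\alpha-\frac{bb^T}{\sigma+b^TGb}\Big)^{-1}.$$

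The matrix in parentheses differs from $B_0+\alpha$ only by a multiple of $vv^T$. Taking Schur complements, we find $\theta,\theta'>0$ with

$$L^{-1}=B_1+\alpha-\theta q_Bq_B^T,\qquad L'^{-1}=B_1+\alpha'-\theta'q_Bq_B^T. \tag{6}$$

In case 1, the space $v^\perp\cap q_B^\perp$ is invariant under $B$ and has codimension at most three in $\mathbb R^{d_2}$. So $B$ has at least three distinct eigenvalues on it. Applying (5) and (6) to an eigenvector in this space with eigenvalue $\mu$ gives $D_A(\mu)=0$. Hence $D_A\equiv0$.

Now suppose case 1 fails. By (6), $q_B$ is an eigenvector of neither $L$ nor $L'$. In particular, neither matrix is scalar. In case 2, equation (5) then forces $s=s'=\varepsilon=0$.

In case 3 we may assume $ss'\ne0$. By (5), $L$ and $L'$ commute. Thus $L^{-1}$ commutes with

$$L^{-1}-L'^{-1}=(\theta'-\theta)q_Bq_B^T .$$

As $q_B$ is not an eigenvector of $L$, we get $\theta=\theta'$ and $L=L'$. Equation (5) becomes $\varepsilon I=(s^2-s'^2)L$, so $\varepsilon=0$ and $s^2=s'^2$. This completes Step 2, which also holds with the axes exchanged.

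**Step 3: the remaining case.**

Suppose $D_A\not\equiv0$. By Step 2, $q_B$ is nonzero and not an eigenvector of $B_1$, and we have $ss'\ne0$ and $\alpha\ne\alpha'$.

Since $q_B\neq0$, our choice of $v$ implies $(t,t')\ne(0,0)$. If $tt'=0$, Step 2 with the axes exchanged would give $D_B\equiv0$, and hence $t=t'=0$. So $tt'\ne0$.

Pair (4) with $x\otimes v$ and $u\otimes y$, where $x\perp u$ and $y\perp v$. Only the interaction terms survive:

$$\frac{s^2t^2}{\sigma}(x^THu)(y^TGv)=\frac{s'^2t'^2}{\sigma'}(x^TH'u)(y^TG'v). \tag{7}$$

By block inversion, the projections of $Hu$ onto $u^\perp$ and of $Gv$ onto $v^\perp$ are

$$-(u^THu)(A_1+\beta)^{-1}q_A\qquad\text{and}\qquad-(v^TGv)(B_1+\alpha)^{-1}q_B .$$

If $q_A\ne0$, then (7) makes $(B_1+\alpha)^{-1}q_B$ and $(B_1+\alpha')^{-1}q_B$ collinear. So

$$(B_1+\alpha')q_B=\rho\,(B_1+\alpha)q_B$$

for some $\rho$. Since $\alpha\ne\alpha'$, we have $\rho\ne1$, which makes $q_B$ an eigenvector of $B_1$. This contradiction shows that $q_A=0$.

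Step 2 with the axes exchanged now gives $D_B\equiv0$. As $t\ne0$, the matrix $B'$ is $B$ or its mirror. Mirroring preserves the centered distribution, so we may assume $B'=B$.

Because $q_A=0$, we have $A_0u=\lambda u$ for some $\lambda$. Under the two models, the covariance of $Y^Tu$ is $\Pi g(B)\Pi$ and $\Pi\tilde g(B)\Pi$ respectively, where

$$\frac1{g(\mu)}=\lambda+\mu-\frac{s^2}{\alpha+\mu},\qquad\frac1{\tilde g(\mu)}=\lambda-\varepsilon+\mu-\frac{s'^2}{\alpha'+\mu}.$$

Thus $\Pi(g-\tilde g)(B)\Pi=0$, so $(g-\tilde g)(B)$ has rank at most two. It follows that $g=\tilde g$ at four or more distinct eigenvalues of $B$. Since $1/g-1/\tilde g=D_A$, we get $D_A\equiv0$, a contradiction. ∎

### Five Eigenvalues Are Not Enough

Let $\gamma=\sqrt{12/13}$, and let $z_\pm=(7\pm\sqrt{22})/3$ be the roots of $3z^2-14z+9$. Define the positive definite matrices

$$A_*=\begin{bmatrix}1&1&0\\1&\frac{149}{26}&\gamma\\0&\gamma&1\end{bmatrix},\qquad B_*=\begin{bmatrix}3&\sqrt3&0\\\sqrt3&\frac{155}{26}&\gamma\\0&\gamma&1\end{bmatrix}.$$

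In an orthonormal basis beginning with $e$, set

$$A=\mathrm{diag}(A_*,z_+,z_-),\qquad B=\mathrm{diag}(B_*,z_+,z_-).$$

Both $A_*$ and $B_*$ are irreducible tridiagonal matrices, so their eigenvalues are simple. The characteristic polynomial of $A_*$ is $(z-1)(z^2-\frac{175}{26}z+\frac{99}{26})$. That of $B_*$ is congruent to $\frac{49}{13}-\frac{560}{117}z$ modulo $3z^2-14z+9$. Neither vanishes at $z_\pm$. So $A$ and $B$ each have five distinct eigenvalues.

We claim that $A\oplus B$ and $B\oplus A$ have the same centered distribution. Both split into independent blocks, and centering acts within each block.

The blocks pairing $z_\pm$ with $z_\pm$ clearly agree. Those pairing a $3\times3$ factor with $z_\pm$ agree after centering because

$$\frac{149}{26}-\frac1{1+z}=\frac{155}{26}-\frac3{3+z}\qquad\text{at }z=z_\pm .$$

It remains to check that the centered precision of $A_*\oplus B_*$ is unchanged by exchanging the axes. For this pair,

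$$G=\frac1{13}\begin{bmatrix}2&-\gamma\\-\gamma&\frac{181}{26}\end{bmatrix},\qquad H=\frac1{34}\begin{bmatrix}4&-\gamma\\-\gamma&\frac{227}{26}\end{bmatrix},\qquad\sigma=\frac{756}{221},$$

$$(w_{11},w_{12},w_{21},w_{22})=\sqrt3\,\Big(\frac{60}{221},-\frac\gamma{13},-\frac\gamma{34},0\Big).$$

Substitution into (3) gives the three required equalities:

$$\Theta_{12,12}=\Theta_{21,21}=\frac{130}{21},\qquad\Theta_{11,12}=\Theta_{11,21}=\frac{23\gamma}{21},\qquad\Theta_{22,12}=\Theta_{22,21}=\gamma .$$

Finally, $\|a\|=1$ and $\|b\|=\sqrt3$. Shifts and mirrors preserve these norms, so $(A,B)$ and $(B,A)$ are not related as in Theorem 2. ∎

### Proof of Identifiability for Tensors

Let $\mathbb S$ be the orthogonal complement of the additive tensors. A product tensor with at least two contrast factors lies in $\mathbb S$. If both $y$ and $\Omega y$ lie in $\mathbb S$, the centered covariance maps $\Omega y$ to $y$. The centered precision therefore satisfies $\Theta y=\Omega y$.

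Suppose $\Theta=\Theta'$, and write $\Omega-\Omega'=\bigoplus_\ell\Delta_\ell$. Let $y=u_1\otimes\dots\otimes u_K$ be a product of contrasts. Every summand of $\Omega y$ and of $\Omega'y$ retains $K-1\ge2$ contrast factors, so $(\Omega-\Omega')y=0$.

It follows that each $\Delta_\ell$ acts as a scalar on contrasts, and that these scalars sum to zero. After shifting the factors, symmetry gives $\Delta_\ell=\delta_\ell ee^T$.

Since $d_\ell\ge3$, there is a nonzero contrast $u_\ell$ orthogonal to $\Psi_\ell e$. Then $\Psi_\ell u_\ell=\Psi_\ell'u_\ell$ is also a contrast. For $y=e\otimes u_2\otimes\dots\otimes u_K$, the tensors $y$, $\Omega y$ and $\Omega'y$ all lie in $\mathbb S$. Hence $0=(\Omega-\Omega')y=\delta_1y$. The same argument applies to every axis, which proves Theorem 3. ∎

### Proof of the Upper Bounds

We prove Theorem 1(a). Constants depend only on $\kappa$ and $\delta$. Note that on $\mathcal K$ we have $I\preceq A\preceq\kappa I$ and $\|B\|\le\kappa$.

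**The pilot estimate.** Put $\Delta_1=A^\circ-A$ and $\Delta_2=B^\circ-B$. With bars denoting averages over the first half of the sample, let

$$T_1=\overline{YY^T}-\mathbb E ZZ^T,\qquad T_2=\overline{Y^TY}-\mathbb E Z^TZ .$$

On $\mathcal K$, the Hessian of $-\log|\Omega|$ is at least $\kappa^{-2}$ in the Frobenius norm. Compare the likelihood at the pilot estimate with its value at the truth. Since $\mathrm{tr}\,\Delta_2=0$, we obtain

$$\frac{d_2\|\Delta_1\|_F^2+d_1\|\Delta_2\|_F^2}{2\kappa^2}\le-\mathrm{tr}[T_1\Delta_1]-\mathrm{tr}[T_2\Delta_2].$$

By Cauchy–Schwarz, $\|\Delta_2\|_F^2\le Cd^{-2}(\|T_1\|_F^2+\|T_2\|_F^2)$.

The covariance of $\mathrm{vec}[Y]$ has norm at most one, so each entry of $T_1$ has variance at most $Cd/n$. Its mean is

$$\mathbb ET_1=\big(\Pi(\mathbb EZZ^T)\Pi-\mathbb EZZ^T\big)-\Pi\,\mathrm{Cov}(Ze)\,\Pi .$$

The first term has rank at most two and norm at most $Cd$. The second has norm at most one. Thus $\mathbb E\|T_1\|_F^2\le C(d^3/n+d^2)$, and likewise for $T_2$. Since $n\le d$,

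$$\mathbb E\|B^\circ-B\|_F^2\le Cd/n. \tag{8}$$

**The moments.** Define

$$\eta=\max_{0\le j\le6}\big(\|\hat M_j-M_j\|+|\hat m_j-m_j|\big).$$

We show that $\mathbb E\eta\le C/\sqrt n$. Condition on $B^\circ$ and put $W_j=\Pi(B^\circ)^j\Pi$. For a unit contrast $x$, let $\Sigma_x=\mathrm{Cov}(Z^Tx)$, which has norm at most one. Then

$$x^TM_jx=\mathrm{tr}[B^j\Sigma_x]/d_2,\qquad\mathbb E[x^T\hat M_jx\mid B^\circ]=\mathrm{tr}[W_j\Sigma_x]/d_2 .$$

The matrix $W_j-(B^\circ)^j$ has rank at most two and bounded norm. Writing $\|\cdot\|_*$ for the nuclear norm, the conditional bias is at most

$$\frac{\|W_j-B^j\|_*}{d_2}\le\frac Cd+\frac{C\|B^\circ-B\|_F}{\sqrt d}.$$

The right side also bounds $|\hat m_j-m_j|$. By (8), its expectation is at most $C/\sqrt n$.

For the fluctuation we use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a standard Gaussian vector $\xi$ and a symmetric matrix $W$, with probability at least $1-2\exp(-t)$,

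$$|\xi^TW\xi-\mathrm{tr}\,W|\le C(\|W\|_F\sqrt t+\|W\|t).$$

With this probability, $x^T\hat M_jx$ differs from its conditional mean by at most $C(\sqrt{ndt}+t)/(nd)$. Take a union bound over a $1/4$-net of the unit contrasts, of size at most $9^{d_1}$, and integrate the tail. The expected operator norm of the fluctuation is at most $C/\sqrt n$. This proves the bound on $\mathbb E\eta$.

**The linear equations.** The true $(P_0,P_1,\alpha)$ is feasible in step 3, and by (1) its objective value is $O(\eta)$. So the minimizer has objective value $O(\eta)$. As it is bounded, it also satisfies the population equations (1) up to $O(\eta)$.

Let $\Delta P_0,\Delta P_1,\Delta\alpha$ be the estimation errors. Subtracting (1) gives

$$\Xi_j:=\int\mu^j\big[(\mu\Delta P_1+\Delta P_0)R(\mu)-\Delta\alpha\,I\big]\,d\nu=O(\eta),\qquad0\le j\le4 .$$

Define the quadratic matrix polynomial

$$p(\mu)=(\alpha+\mu)(\mu\Delta P_1+\Delta P_0)-\Delta\alpha\,Q(\mu).$$

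Since $R(\mu)Q(\mu)=(\alpha+\mu)I$,

$$\int\mu^jp(\mu)\,d\nu=\Xi_{j+2}+\Xi_{j+1}P_1+\Xi_jP_0=O(\eta),\qquad0\le j\le2 .$$

By (2), the coefficients of $p$ are $O(\eta)$ in operator norm. So are the coefficients of its quotient and remainder on division by $\mu+\alpha$. These can be read from

$$p(\mu)=(\alpha+\mu)\big[\mu(\Delta P_1-\Delta\alpha)+\Delta P_0-\Delta\alpha\,A_0\big]+\Delta\alpha\,aa^T .$$

We obtain

$$\|\hat A_0-A_0\|+\|\Delta P_0-\Delta\alpha\,A_0\|+|\Delta\alpha|\,\|a\|^2\le C\eta .$$

This proves the bounds for $A_0$ and $\alpha$. It also gives

$$(\hat\alpha\hat A_0-\hat P_0)-aa^T=\hat\alpha(\hat A_0-A_0)-(\Delta P_0-\Delta\alpha\,A_0)=O(\eta).$$

By step 4, $\|\hat a\hat a^T-aa^T\|\le C\eta$. Choose the sign of $\hat a$ so that $\|\hat a-a\|\le\|\hat a+a\|$. Then $\|\hat a+a\|\ge\|a\|$, and

$$\|\hat a-a\|\,\|\hat a+a\|\le2\|\hat a\hat a^T-aa^T\|\le C\eta .$$

Hence $\|\hat a-a\|\le C\min\{\sqrt\eta,\ \eta/\|a\|\}$. Taking expectations finishes the proof. ∎

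### Proof of the Lower Bounds

We prove Theorem 1(b) using two standard facts.

- For zero-mean Gaussians whose precision matrices have spectra in $[1,\kappa]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between those matrices.
- Suppose $N\ge16$ hypotheses have pairwise divergences at most $\frac14\log N$. By Fano's inequality, every test errs with probability at least $\frac12$ under one of them (see Tsybakov 2009).

Fix $B$ with equally spaced eigenvalues from $-(\kappa-1)/4$ to $(\kappa-1)/4$. It satisfies (2) for small $\delta$. Put $\lambda=(\kappa+1)/2$ and fix a unit contrast $u_0$. By the usual packing bound for the sphere, there are $N\ge\exp(cd)$ unit contrasts $u_i\perp u_0$ with $|u_i^Tu_j|\le\frac12$ for $i\ne j$.

Under hypothesis $i$, take $A_0=\lambda I$, $\alpha=\lambda$ and

$$a_i=ru_0+tu_i,\qquad t=c_0\min\{n^{-1/4},\ (r\sqrt n)^{-1}\}.$$

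For small $c_0$, these parameters lie in the stated class. They satisfy $\min_\pm\|a_i\pm a_j\|\ge t$.

The doubly centered matrix is a function of $\Pi Z$. In an eigenbasis of $B$, the columns of $\Pi Z$ are independent, with precisions $\lambda+\mu-a_ia_i^T/(\lambda+\mu)$. The divergence between two centered samples is therefore at most

$$Cnd\,\|a_ia_i^T-a_ja_j^T\|_F^2\le Cnd\,(r+t)^2t^2\le Cc_0^2d .$$

To cover estimators that use the uncentered data, give the means independent isotropic Gaussian priors on $\mathbb K_{\mathbf v}$ with variance $T$. Rescale the $\mathbb K_{\mathbf v}$-coordinates of the data by $T^{-1/2}$. As $T\to\infty$, the covariance of each observation tends to $\mathrm{diag}(I,\Theta^{-1})$. So the divergences tend to those of the centered samples. For small $c_0$ and large $T$, Fano's inequality gives expected error at least $t/4$ for some hypothesis and some choice of means.

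For $A_0$, instead take zero means, $\alpha=\lambda$, $a=ru_0$ and $A_0=\lambda I+tu_iu_i^T$, with $t=c_0/\sqrt n$. These matrices are at least $t/2$ apart in operator norm. The divergences between the uncentered samples are at most $Cndt^2=Cc_0^2d$, and Fano's inequality applies again. ∎

### Proofs of the Corollaries

**Corollary 1.** Let $\mathcal J$ range over the four maps $X\mapsto J^iXJ^j$ with $i,j\in\{0,1\}$. Each is an isometry that preserves $\mathbb K_{\mathbf v}$ and fixes doubly centered matrices. Their average is $X\mapsto\Pi X\Pi$.

For (a), the correction $h_\Omega(Y)=\hat\omega_\Omega-\hat\omega_0$ is the $\Omega$-orthogonal projection of $Y$ onto $\mathbb K_{\mathbf v}$. Hence $h_{\mathcal J\Omega\mathcal J}(Y)=\mathcal Jh_\Omega(Y)$, and $\mathcal J$ acts on $\mathbb K_{\mathbf v}$ by the stated sign changes.

If $a=0$, then $e\otimes\mathbb R^{d_2}$ is an $\Omega$-invariant subspace of $\mathbb K_{\mathbf v}$ in which $Y$ has no component. So $h_\Omega$ does not depend on $\alpha$. The same holds for $b=0$ and $\beta$. By Theorem 2, there are no other ambiguities.

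For (b), equivariance gives $\hat\omega=\hat\omega_0+h(Y)$ for some function $h$. The noise under a mirror image can be realized as $\mathcal JZ$, which has the same centered part $Y$. The estimation error is then

$$\mathcal J(Z-Y)+h(Y).$$

The four matrices $\mathcal J(Z-Y)$ have equal norms and average to zero. So the average squared error is $\|Z-Y\|_F^2+\|h(Y)\|_F^2$. Taking expectations proves the identity. ∎

**Corollary 2.** Consider the graph of pairs $\{i,j\}$ that are edges of neither $A$ nor $A'$. Its minimum degree exceeds $d_1/2$, so it is connected and contains a triangle.

Apply Theorem 2. If $A'=A+t\mathbf 1\mathbf 1^T$, any such pair gives $t=0$.

If $A'=JAJ$, regard $a=\Pi Ae$ as a vector in the original coordinates. Then $A'-A=-2(ae^T+ea^T)$, so $a_i+a_j=0$ for every such pair. This forces $a$ to vanish on the triangle, and then everywhere by connectedness.

In both cases $A'=A$ after the shift, and the same argument gives $B'=B$. ∎
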